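# A Fourth-Power Law for Quadratically Regularized Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Wasserstein barycenters can be fitted from samples of the input distributions by stochastic dual ascent, often with a quadratic regularizer of strength $\epsilon$. We determine how many samples this task requires. For the squared Euclidean cost on a domain of diameter one and small $\epsilon,\delta$, estimating the regularized barycenter to accuracy $\delta$ in $W_1$ or total variation takes $\Theta(\epsilon^{-3}\delta^{-4})$ samples per input, in the worst case over the dimension, the support measure and the number of inputs. Up to a logarithmic factor, just as many are needed to draw a *single* point whose law is $\delta$-close to the barycenter. The fourth power is not a high-dimensional effect. For the uniform support measure on a box in any fixed dimension $d\ge2$ and any fixed small $\epsilon$, polylogarithmically many two-point inputs force an estimation error of $N^{-1/4}$, up to logarithms, from $N$ samples each. With entropic regularization at fixed $\epsilon$, the error is $O(N^{-1/2})$ for any number of inputs.

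## 1 Introduction

A Wasserstein barycenter summarizes several distributions by one that is close to all of them in transport cost [AC11]. In applications such as posterior aggregation, the inputs are available only through samples, and the user wants samples from the barycenter in return.

Li, Genevay, Yurochkin and Solomon [LGYS20] gave a method for this setting. They regularize each transport plan relative to the product of its input with a fixed *support measure* $\eta$, and solve the dual problem by stochastic gradients. Their theory covers entropic and quadratic regularization, and their main experiments use the quadratic one. They give no convergence rate. Recent results for transport between two measures suggest that both regularizers should achieve the parametric rate $N^{-1/2}$ at fixed regularization. We show that this fails for quadratically regularized barycenters of many inputs, whatever the algorithm.

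**Contributions.** We prove that, uniformly over the dimension, the support measure and the number of inputs, the sample complexity of the quadratically regularized barycenter is of order $\epsilon^{-3}\delta^{-4}$ per input. The lower bound (Theorem 1) extends, up to a logarithm, to algorithms that output only one sample. The upper bound (Theorem 4) is attained by a function-space version of the method of [LGYS20]. We then show that the exponent four cannot be improved in the setting of their experiments: squared Euclidean cost, equal weights, and $\eta$ uniform on a box of fixed dimension $d\ge2$ (Theorem 2). The rate $N^{-1/4}$ is also a dimension-free lower bound for every smooth strictly convex regularizer with finite slope at zero and small enough strength (Corollary 3). In all of these lower bounds the number of inputs grows with the accuracy, polylogarithmically in Theorem 2.

**Related Work.** For two marginals, entropic transport has parametric rates at fixed regularization [RS25]. Early bounds for other divergences depended on the dimension [BEZ22]. Parametric rates were later proved for smooth sparse regularizers [GEN25], and for quadratic regularization with marginals that have bounded densities on convex supports [GBN25]. Finite-sample bounds for the transport cost appear in [YZ25, GNS26]. Quadratically regularized plans are locally Lipschitz in the marginals when one marginal is regular [GN26].

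For entropic barycenters, Chizat [Chi23] proves the rate $N^{-1/2}$ in relative entropy, Li and Chen [LC25] obtain parametric rates for a multimarginal variant with a fixed number of inputs, and Gamage [Gam26] proves dual attainment. We know of no earlier sample complexity bound for the quadratic barycenter of [LGYS20].

The closest lower bound is that of Leung, Okada and Wong [LOW26] for the density of a two-marginal entropic plan. They obtain a squared Hellinger risk that scales as $N^{-1/2}$, up to logarithms, by applying Assouad's method to entries of the plan that are switched on or off. Their result requires $\epsilon\lesssim1/\log N$. Ours hold at fixed $\epsilon$ and in the weak metric $W_1$.

Our planar construction draws on the link between multimarginal transport and tomography [AABC17], on the difficulty of discrete tomography with three directions [GGP99], and on the fact that incidence matrices can be exponentially ill-conditioned [AV97]. The upper bound combines semi-dual ascent [GCPB16, BSR18] with a standard analysis of stochastic gradients [NSW14].

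## 2 Background on Regularized Barycenters

Let $\mathcal X\subset\mathbb R^d$ be compact and let $c\ge0$ be a continuous cost. Fix probability measures $\mu_1,\dots,\mu_n,\eta$ on $\mathcal X$ and weights $\lambda_i>0$ summing to one. Following [LGYS20], we minimize

$$\mathcal J(H)=\sum_{i=1}^n\lambda_i\iint\big(cH_i+R(H_i)\big)\,d\mu_i\,d\eta \tag{1}$$

over densities $H_i\ge0$ such that the plans $\pi_i=H_i\,(\mu_i\otimes\eta)$ have first marginals $\mu_i$ and a common second marginal $\nu=\rho\eta$. The *barycenter* is the second marginal at the optimum. It is unique when $R$ is strictly convex. The two standard regularizers and their conjugates are

$$\begin{array}{lll}\text{quadratic:}&R(t)=\tfrac\epsilon2t^2,&R^*(t)=\tfrac1{2\epsilon}(t_+)^2,\\ \text{entropic:}&R(t)=\epsilon(t\ln t-t),&R^*(t)=\epsilon e^{t/\epsilon}.\end{array}$$

An algorithm knows $\mathcal X,c,\eta,R$ and the weights, and receives $N$ independent samples from each input. Its computation is unrestricted. We distinguish two tasks.

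- An *estimator* outputs a probability measure $\hat\nu$. Its error is $\mathbb E\,W_1(\hat\nu,\nu)$.
- A *sampler* outputs one point $Y$. Its error is $W_1(\mathrm{Law}(Y),\nu)$, where the law averages over the data as well as the internal randomness.

By convexity of $W_1$, drawing $Y$ from $\hat\nu$ turns an estimator into a sampler with no larger error. In both tasks the target is the regularized barycenter, so regularization bias is not counted. On a domain of diameter one, $W_1\le\mathrm{TV}$. We write $C$ for absolute constants that may change from line to line.

## 3 Sample Complexity of Regularized Wasserstein Barycenters

### 3.1 Lower bounds

Throughout this subsection, $c(x,y)=\|x-y\|^2$ and the weights are equal.

**Theorem 1.** *Let $R$ be quadratic and $\epsilon,\delta\in(0,1/C]$. There are a dimension $d\le C\log\frac1{\epsilon\delta}$, a ball $\mathcal X\subset\mathbb R^d$ of diameter one, a finitely supported $\eta$, and a number of inputs $n\le C/(\epsilon\delta)$ such that:*

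*(a) every estimator with error at most $\delta$ on all finitely supported inputs needs*

$$N\ge C^{-1}\epsilon^{-3}\delta^{-4};$$

*(b) every sampler with error at most $\delta$ on all finitely supported inputs needs*

$$N\ge C^{-1}\epsilon^{-3}\delta^{-4}\big/\log\tfrac1{\epsilon\delta}.$$

Theorem 1 chooses the dimension and the support measure adversarially. The next result fixes both.

**Theorem 2.** *Let $R$ be quadratic, $d\ge2$, $\mathcal X=[-5,5]^d$, and let $\eta$ be uniform on $\mathcal X$. Fix $0<\epsilon\le\epsilon_0(d)$. For every $N\ge N_0(d,\epsilon)$ there are $n\le C(\log N)^5$ and two $n$-tuples of inputs such that every estimator has, on one of the tuples, error at least*

$$\frac{N^{-1/4}}{C_{d,\epsilon}\,(\log N)^{5d+15}}.$$

*Every input has two atoms, each of mass at least $1/4$, taken from a fixed set of six points.*

The proofs, in Appendices A and B, rely on the sparsity of the optimal plans. The first one applies to other sparse regularizers, including $t^p$ for every $p>1$.

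**Corollary 3.** *Let $R=\epsilon R_1$, where $R_1$ is strictly convex, $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and let $0<\epsilon\le\epsilon_0(R_1)$. For every $N\ge2$ there are a ball of diameter one in dimension $O(\log N)$, a finitely supported $\eta$, and $n=O(N^{1/4})$ such that every estimator has error at least $N^{-1/4}/C$ on some tuple of two-point inputs.*

**Remark (inputs with densities).** Theorems 1 and 2 also hold for inputs with smooth densities, with no uniform bound on those densities. To see this, convolve each input with a smooth bump of radius $r$. Its samples can be simulated from the original ones.

Averaging $H_i(x,\cdot)$ along the natural coupling converts a plan for either input into a plan for the other. This preserves $\nu$, changes the transport cost by $O(r)$, and does not increase the penalty, by Jensen's inequality. Since $\iint H_i^2=\|\rho\|_{L^2(\eta)}^2+\iint(H_i-\rho)^2$, the objective minimized over plans is $\epsilon$-strongly convex in $\rho$. The barycenter therefore moves by $O(\sqrt{r/\epsilon})$ in $L^2(\eta)$, which is negligible for small $r$.

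### 3.2 Attaining the lower bounds

Let $\mathcal D$ be the set of probability densities with respect to $\eta$. For a bounded measurable $g$, define

$$g^c(x)=\min_{H\in\mathcal D}\int\big((c(x,\cdot)-g)H+R(H)\big)d\eta=\max_{f\in\mathbb R}\Big\{f-\int R^*\big(f+g-c(x,\cdot)\big)d\eta\Big\}. \tag{2}$$

For both standard regularizers, the Fenchel–Young inequality shows that the optimizers are

$$H_g(x,\cdot)=(R^*)'\big(f_g(x)+g-c(x,\cdot)\big)$$

and the unique number $f_g(x)$ that makes this a density. Maximizing over the source potentials in the dual problem of [LGYS20] leaves

$$D(g)=\sum_i\lambda_i\int g_i^c\,d\mu_i,\qquad g\in V=\Big\{g\in L^\infty(\eta)^n:\sum_i\lambda_ig_i=0\Big\}.$$

Algorithm 1 performs stochastic gradient ascent on $D$. It is idealized in that it stores functions and integrates exactly against the known measure $\eta$.

> **Algorithm 1: Stochastic ascent in function space**
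>
> Set $g^1=0$ and $\alpha=\sqrt{\epsilon/N}$. For $t=1,\dots,N$:
> 1. For each $i$, draw $x_i^t\sim\mu_i$ and set $H_i^t=H_{g_i^t}(x_i^t,\cdot)$.
> 2. Set $\bar H^t=\sum_i\lambda_iH_i^t$ and $g_i^{t+1}=g_i^t-\alpha(H_i^t-\bar H^t)$.
>
> Return the density $\hat\rho=\frac1N\sum_t\bar H^t$.

**Theorem 4.** *Let $R$ be quadratic, $0\le c\le1$, $\epsilon\le1$ and $N\ge4/\epsilon$. For all $d$, $n$, weights, inputs and $\eta$, Algorithm 1 satisfies*

$$\big(\mathbb E\|\hat\rho-\rho\|_{L^2(\eta)}^2\big)^{1/2}\le5\,\epsilon^{-3/4}N^{-1/4}.$$

Thus $N\ge40\,\epsilon^{-3}\delta^{-4}$ samples give expected total variation error at most $\delta\in(0,1]$. This matches Theorem 1(a) up to a constant. After rescaling the cost, it also matches Theorem 2 up to logarithms.

For comparison, we record the entropic rate. It follows from the usual strong concavity argument, as in [RS25].

**Proposition 5.** *Let $R$ be entropic, $0\le c\le1$ and $\epsilon\le1$. For all $d$, $n$, weights, inputs and $\eta$, some estimator satisfies $\mathbb E\|\hat\rho-\rho\|_{L^2(\eta)}^2\le e^{C/\epsilon}/N$.*

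Both proofs are in Appendix C.

## 4 Hard Instances

In our examples, each point of the barycenter receives mass from exactly one atom of each input. The following certificate lets us choose the barycenter first and derive the inputs from it.

**Lemma 6.** *Let $R$ be strictly convex and $C^1$ on $[0,\infty)$, with $R'(0)=0$. Let $\nu=\rho\eta$ be a probability measure with $\rho$ bounded. For each $i$, let $\mu_i$ be finitely supported, let $s_i$ be a measurable map into its atoms with $(s_i)_\#\nu=\mu_i$, and let $f_i$ be a function on its atoms. Put*

$$u_i(y)=R'\Big(\frac{\rho(y)}{\mu_i(s_i(y))}\Big),\qquad v_i(x,y)=f_i(x)-c(x,y),\qquad\Phi(y)=\sum_i\lambda_iv_i(s_i(y),y).$$

*Suppose that for $\eta$-almost every $y$:*

*(i) $\Phi(y)\le\sum_i\lambda_iu_i(y)$, with equality if $\rho(y)>0$;*

*(ii) $v_i(s_i(y),y)-v_i(x,y)\ge u_i(y)$ for every $i$ and every atom $x\ne s_i(y)$ of $\mu_i$.*

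*Then $\nu$ is the barycenter.*

*Proof.* Let $H_i(x,y)=\mathbf 1\{x=s_i(y)\}\rho(y)/\mu_i(x)$. These densities are feasible for (1). Set $g_i(y)=u_i(y)-v_i(s_i(y),y)$.

The quantity $f_i(x)+g_i(y)-c(x,y)$ equals $R'(H_i(x,y))$ when $x=s_i(y)$. Otherwise it is at most $0=R'(0)$, by (ii). So $H_i(x,y)$ minimizes $R(t)+(c-f_i-g_i)t$ over $t\ge0$. For any feasible $H'$ with second marginal $\nu'$, it follows that

$$\mathcal J(H')-\mathcal J(H)\ge\sum_i\lambda_i\iint(f_i+g_i)\,d(\pi_i'-\pi_i)=\int\sum_i\lambda_ig_i\,d(\nu'-\nu).$$

By (i), $\sum_i\lambda_ig_i$ is nonnegative $\eta$-almost everywhere and vanishes $\nu$-almost everywhere. The right side is therefore nonnegative. ∎

**Private points.** To prove Theorem 1, we give each of about $n$ inputs a private region of $\eta$-mass about $1/n$. Changing the potential of that input by a constant changes the density on its region by $h\approx1/(n\epsilon)$. The input itself changes by only $h/n\approx\epsilon h^2$. We then split each region among $1/\epsilon$ atoms, with an independent on/off switch for each. Detecting one switch takes about $\epsilon^{-3}h^{-4}$ samples, while the switches together move the barycenter by about $h$.

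**Three projections.** To prove Theorem 2, we use inputs that prescribe three projections of the barycenter. The barycenter is then a sum of bumps at the triple intersections of three families of lines. We place $O(L)$ lines so that one perturbation of the bump masses shrinks by a factor $2^{-L}$ under projection. Realizing a perturbation of size $\Delta$ shifts the potentials by about $2^L\Delta$, so Lemma 6 permits $\Delta\approx2^{-L}$, up to powers of $L$. The inputs then change by about $4^{-L}$, which $16^L$ samples cannot detect.

## 5 Conclusion

Without restrictions on the inputs or their number, no choice of optimizer, parameterization or recovery step can estimate the quadratically regularized barycenter at a rate polynomially faster than $N^{-1/4}$, even on a square. Function-space dual ascent attains this rate.

Several questions remain. We do not determine the rate for a fixed number of inputs, on an interval with uniform $\eta$, or for inputs whose densities are uniformly bounded above and below. We also do not know whether the logarithms in Theorem 1(b) and Theorem 2 are necessary.

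## Broader Impact

This work is theoretical. Its bounds concern worst-case inputs and do not predict the error on a particular data set.

## A Proofs of Theorem 1 and Corollary 3

We work in the ball of radius $7$. Rescaling it to diameter one changes $\epsilon$ and $\delta$ by absolute factors. Set

$$h=100\delta\le1,\quad K=\Big\lfloor\frac1{100\epsilon}\Big\rfloor,\quad J=\Big\lfloor\frac1{100\epsilon h}\Big\rfloor\ge K\ge1,\quad n=2J,\quad w=\frac h{3JK}.$$

Below, $1\le a\le K$, $1\le j\le J$ and $1\le i\le n$.

**The measures.** Input $i$ has atoms $x_0$ and $x_{i,a}$. The measure $\eta$ gives mass $1/3$ to a point $r_0$, mass $1/(3K)$ to each of the points $r_a$, and mass $1/(3JK)$ to each of the private points $y_{j,a}$. Their positions are chosen below. Define

$$s_i(r_0)=x_0,\qquad s_i(r_a)=x_{i,a},\qquad s_i(y_{j,a})=\begin{cases}x_{j,a}&i=j,\\x_0&i\ne j.\end{cases}$$

For $\sigma\in\{0,1\}^{J\times K}$, let $\nu_\sigma$ give mass $w\sigma_{j,a}$ to $y_{j,a}$, mass $1/(3K)$ to $r_a$, and the remaining mass to $r_0$. Its density satisfies

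$$\rho(y_{j,a})=h\sigma_{j,a},\qquad\rho(r_a)=1,\qquad\rho(r_0)\in[2-h,2].$$

Let $\mu_i=(s_i)_\#\nu_\sigma$. With the convention $\sigma_{i,a}=0$ for $i>J$,

$$\mu_i(x_{i,a})=\frac1{3K}+w\sigma_{i,a},\qquad\mu_i(x_0)\in\Big[\frac23-\frac h{3J},\frac23\Big].$$

Let $u_i$ be as in Lemma 6, so that $0\le u_i\le6K\epsilon\le0.06$. Put $A_\sigma=\frac1n\sum_iu_i$ and $B=A_\sigma-A_0$, where $A_0$ corresponds to $\sigma=0$ and does not depend on the hypothesis. We have $A_0(r_0)=3\epsilon$, $A_0(r_a)=3K\epsilon$ and $A_0(y_{j,a})=0$. The formulas above give

$$|B(r_0)|\le3\epsilon h,\qquad|B(r_a)|\le\frac{3K\epsilon h}J,\qquad0\le B(y_{j,a})\le\epsilon h\Big(3+\frac{3K}{2J}\Big).$$

Hence $|B|\le5\epsilon h$.

**The geometry.** Choose unit vectors $e_0,e_a,e_{i,a}$ whose pairwise inner products are at most $0.01$ in absolute value. Random sign vectors and Hoeffding's inequality provide them in dimension $C\log(nK)$. Set

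$$x_0=e_0,\quad x_{i,a}=e_a+e_{i,a},\qquad\bar r_0=e_0,\quad\bar r_a=e_a,\quad\bar y_{j,a}=e_0+2e_{j,a}.$$

Add one coordinate, in which all atoms vanish. Obtain each support point $y$ of $\eta$ from its barred version $\bar y$ by choosing the new coordinate so that

$$\|y\|^2=25+\frac2n\sum_i\langle s_i(y),\bar y\rangle-A_0(y). \tag{3}$$

This is possible because $\|\bar y\|^2\le9$ and the right side lies in $[12,37]$.

If the vectors were orthonormal, then $\langle s_i(y),y\rangle-\langle x,y\rangle\ge1$ would hold for every other atom $x$ of input $i$. Each actual inner product differs from its orthonormal value by at most $0.06$. Thus

$$2\langle s_i(y),y\rangle-2\langle x,y\rangle\ge1.76. \tag{4}$$

Taking inner products with $e_{j,a}$ shows that $y_{j,a}$ is at distance at least one from every other support point of $\eta$.

**The barycenter is $\nu_\sigma$.** Take $f_i(x)=\|x\|^2+25+\psi_i(x)$, where

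$$\begin{aligned}\psi_i(x_0)&=B(r_0),\\ \psi_j(x_{j,a})&=B(r_0)+n\big(B(y_{j,a})-B(r_0)\big)&&(j\le J),\\ \psi_i(x_{i,a})&=2B(r_a)-\frac1J\sum_{j\le J}\psi_j(x_{j,a})&&(i>J).\end{aligned}$$

Then $\frac1n\sum_i\psi_i(s_i(y))=B(y)$ at each of the three types of point. By (3), $\Phi=A_0+B=A_\sigma$, which is condition (i) of Lemma 6. Moreover $|\psi_i|\le35J\epsilon h\le0.35$. By (4), the left side of condition (ii) is at least $1.76-0.7$, which exceeds $u_i$.

**Information in one switch.** Changing $\sigma_{j,a}$ from $0$ to $1$ affects only input $j$, where it moves mass $w$ from $x_0$ to $x_{j,a}$. Write $1+\xi$ for the likelihood ratio of one sample. Under the first hypothesis $\xi$ has mean zero, and

$$|\xi|\le\frac hJ\le200\,\epsilon h^2,\qquad\chi^2:=\mathbb E_0\xi^2\le\frac{2wh}J\le10^7\epsilon^3h^4. \tag{5}$$

Let $P_0,P_1$ be the laws of all the data under these two hypotheses.

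Put $\phi_{j,a}(y)=(1-2\|y-y_{j,a}\|)_+$. Every signed sum of these functions is $2$-Lipschitz. For any probability measure $\nu'$, therefore,

$$W_1(\nu',\nu_\sigma)\ge\frac12\sum_{j,a}\Big|\int\phi_{j,a}\,d\nu'-w\sigma_{j,a}\Big|. \tag{6}$$

**Proof of (a).** Suppose $N\chi^2\le1/2$ for every switch. Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le1/2$, so every statistic $U$ satisfies $\mathbb E_0|U|+\mathbb E_1|U-w|\ge w/2$. Apply this to $U=\int\phi_{j,a}\,d\hat\nu$ and average (6) over uniform $\sigma$. The average error is at least

$$\tfrac12JK\cdot\tfrac w4=\tfrac h{24}>\delta.$$

By (5), error at most $\delta$ therefore requires $N>1/(2\cdot10^7\epsilon^3h^4)$.

**Proof of (b).** Let $k=2\log\big(2e/(\epsilon h)^2\big)$ and suppose $N\chi^2\le1/(2k)$ for every switch. For small $\epsilon$, (5) gives $k|\xi|\le1$. Let $Z=dP_1/dP_0$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\mathbb E_1Z^{k-1}=\mathbb E_0Z^k\le(\mathbb E_0e^{k\xi})^N\le e^{Nk^2\chi^2}\le e^{k/2}.$$

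Markov's inequality yields

$$P_1(Z>e)\le e^{1-k/2}=(\epsilon h)^2/2\le w/2.$$

Let $p_b=\mathbb E_b\,\phi_{j,a}(Y)$ for $b=0,1$. Splitting on the event $\{Z\le e\}$ gives $p_1\le ep_0+w/2$. Hence $p_0+|p_1-w|\ge w/(2e)$.

Averaging (6) over $\sigma$, with $\nu'=\mathrm{Law}(Y)$, gives an average error of at least $h/(24e)>\delta$. By (5), error at most $\delta$ requires $N>1/(2\cdot10^7k\,\epsilon^3h^4)$. ∎

**Proof of Corollary 3.** Subtracting a linear function from $R_1$ changes (1) by a constant, so assume $R_1'(0)=0$. Repeat the construction with $h\le1/2$, $K=1$, $J=\lceil1/h\rceil$ and

$$\rho(y_{j,1})=\tfrac12+h\sigma_{j,1}.$$

All ratios $\rho(y)/\mu_i(s_i(y))$ now lie in $[3/4,9/2]$ and differ from their values at $\sigma=0$ by $O(h)$. On this interval $R_1'$ is bounded and Lipschitz. So $u_i$ and $A_0$ are $O(\epsilon)$, while $B=O(\epsilon h)$ and $\psi_i=O(\epsilon)$, with constants depending on $R_1$. For small $\epsilon$, (3) is solvable and Lemma 6 applies as before.

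One switch has $\chi^2\le2wh/J\le h^4$. Take $h=N^{-1/4}/2$. The proof of (a), with the target masses in (6) shifted by a known constant, gives error at least $h/24$. ∎

## B Proof of Theorem 2

### B.1 An ill-conditioned set of integers

For a finite set $S$, let $(e_s)_{s\in S}$ be the standard basis of $\mathbb R^S$. For a multiset $r=\{s,s',s''\}$, write $\mathbf 1_r=e_s+e_{s'}+e_{s''}$.

**Lemma 7.** *For every integer $L\ge4$ there are a prime $q$ with $L<q\le CL^5$ and a set $S$ of nonzero integers in $(-2q,q]$ with the following properties. The family $\mathcal R$ of three-element multisets of $S$ with sum zero has at most $4L+2$ members, and:*

*(a) for every $A\in\mathbb R^{\mathcal R}$ there is $F\in\mathbb R^S$ with $\langle F,\mathbf 1_r\rangle=A_r$ for all $r$ and $\|F\|_\infty\le C2^L\|A\|_\infty$;*

*(b) there is $z\in\mathbb R^{\mathcal R}$ with $\|z\|_\infty=1$ and $\|\sum_rz_r\mathbf 1_r\|_1\le84\cdot2^{-L}$.*

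*Proof.* Let $\Lambda=\{0,\pm5\}\cup\{\pm2^j,\pm13\cdot2^j:0\le j\le L\}$. There are $O(L^3)$ nonzero sums of three members of $\Lambda$, and each has $O(L)$ prime factors. By Chebyshev's bound, some prime $q$ with $\max(L,16)<q\le CL^5$ divides none of them.

Build two chains, starting at $w_0=1$ and at $w_0=13$. For $0\le j<L$, set

$$\bar w_j=\begin{cases}w_j&w_j>-q/2,\\-q-w_j&w_j<-q/2,\end{cases}\qquad w_{j+1}=-2\bar w_j.$$

We call the second case a reflection. All terms lie in $(-2q,q)$, and the first chain begins $1,-2,4,-8$. Let $S$ consist of both chains, $-5$ and $q$.

Give each element a label $\alpha\in\Lambda$ congruent to it modulo $q$. The elements $1,13,-5,q$ have labels $1,13,-5,0$. A reflection multiplies the label by $-1$, and the step from $\bar w_j$ to $w_{j+1}$ multiplies it by $-2$. These labels are distinct, so by the choice of $q$ the elements are distinct and nonzero. Also by the choice of $q$, the labels of a zero-sum triple sum to zero. This leaves three cases.

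- *The triple contains $q$.* The other two labels are opposite. As $3q\ne0$, the triple is a reflection relation $\{w_j,\bar w_j,q\}$.
- *It contains $-5$ but not $q$.* The other two labels sum to $5$. Neither is $-5$, since $10$ is not a label. Exactly one is odd, so it is $1$ or $13$. The triple is $\{-5,1,4\}$ or $\{-5,-8,13\}$.
- *It lies in the chains.* It cannot mix them, because $13$ divides no power of two and is not of the form $2^l\pm1$. Within one chain, the labels must be $\alpha,\alpha,-2\alpha$. If the repeated element is $\bar w_j$, we get the doubling relation $\{\bar w_j,\bar w_j,w_{j+1}\}$. Otherwise it is $w_j\ne\bar w_j$, and the third element must be the reflected term $\bar w_{j+1}=-3q-2w_j$. The sum is then $-3q\ne0$.

So $\mathcal R$ consists of the reflection relations, the doubling relations, and the two triples containing $-5$. List them by following the first chain, then introducing $-5$ and $13$, then following the second chain. Starting from $1$ and $q$, each relation introduces exactly one new element, with multiplicity one.

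For (a), set $F(1)=F(q)=0$ and solve the equations in this order. Along each chain, $|F(w_{j+1})|\le2|F(w_j)|+3\|A\|_\infty$, which gives the bound.

For (b), induction in the same order gives

$$e_s\equiv\alpha(s)e_1+\beta(s)e_q\pmod{\mathrm{span}\{\mathbf 1_r\}}$$

for some numbers $\beta(s)$. The linear form $e_s\mapsto s$ vanishes on this span, so $s=\alpha(s)+\beta(s)q$.

Let $s$ and $s'$ be the last terms of the first and second chains. Then $\alpha(s')=\kappa\alpha(s)$ with $|\kappa|=13$. It follows that

$$v=e_{s'}-\kappa e_s-\frac{s'-\kappa s}q\,e_q=\sum_rz'_r\mathbf 1_r$$

for some $z'$, and $\|v\|_1\le42$.

Let $d_j$ be the coefficient in $z'$ of the doubling relation that introduces $w_j$ in the second chain. The coordinate $s'$ gives $d_L=1$. For $1\le j<L$, the coordinates $w_j$ and $\bar w_j$ of $v$ vanish, which gives $|d_j|=2|d_{j+1}|$. Hence $\|z'\|_\infty\ge2^{L-1}$. Take $z=z'/\|z'\|_\infty$. ∎

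### B.2 Barycenters with prescribed bumps

Write $y=(y',y'')\in\mathbb R^2\times\mathbb R^{d-2}$. Let $\theta_1,\theta_2,\theta_3$ be unit vectors at angles of $120^\circ$ in the first factor, and let $\ell_k(y)=\langle\theta_k,y\rangle$. Then $\sum_k\ell_k=0$ and $\sum_k\ell_k^2=\frac32\|y'\|^2$. For $\mathbf t\in\mathbb R^3$, put $y_{\mathbf t}=\frac23\sum_kt_k\theta_k$. Expanding the squares gives

$$\frac23\sum_k(\ell_k(y)-t_k)^2+\|y''\|^2=\|y-y_{\mathbf t}\|^2+\frac29\Big(\sum_kt_k\Big)^2. \tag{7}$$

In particular, $\ell_k(y_{\mathbf t})=t_k$ when $\mathbf t$ has sum zero.

Take $S$ from Lemma 7, set $\gamma=1/(20q)$, and identify $S$ with $\gamma S\subset[-0.1,0.1]$. Let

$$T=\gamma S\cup\{-1,2\}\subset\gamma\mathbb Z.$$

The zero-sum triples of $T$ are the members of $\mathcal R$ and $r_*=\{2,-1,-1\}$. Any other triple containing $-1$ or $2$ has sum at least $0.9$ in absolute value. Let $o_r\in\{3,6\}$ be the number of orderings of a zero-sum triple $r$.

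**The inputs.** Given positive masses $(m_r)_{r\in\mathcal R}$ with sum at most $1/4$, let $m_{r_*}$ be the remaining mass. Define the probability measure

$$p=\frac13\sum_{r\in\mathcal R\cup\{r_*\}}m_r\mathbf 1_r$$

on $T$. It is the law of each coordinate of $\mathbf t$ when the mass $m_r$ is spread equally over the orderings $\mathbf t$ of $r$.

For each $k\in\{1,2,3\}$ and each $\tau\in\gamma(\mathbb Z+\frac12)\cap(-1,2)$, take the input

$$\mu_{k,\tau}=p(t<\tau)\,\delta_{-2\theta_k}+p(t>\tau)\,\delta_{4\theta_k}.$$

There are $n=9/\gamma=180q$ inputs. Every atom has mass at least $1/4$, because $p(-1)\ge1/2$ and $p(2)\ge1/4$.

**The candidate barycenter.** For an ordering $\mathbf t$ of $r$, let $\kappa_r(m)$ be the average over $(k,\tau)$ of the reciprocal of the $p$-mass on the side of $\tau$ that contains $t_k$. This number lies in $[1,4]$ and does not depend on the ordering. Let $\omega=10^{-d}\int_{\mathbb R^d}(1-\|y\|^2)_+dy$ and define

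$$A_r(m)=\Big(\frac{\epsilon\,\kappa_r(m)\,m_r}{\omega\,o_r}\Big)^{2/(d+2)},\qquad\rho_m(y)=\sum_{r\in\mathcal R\cup\{r_*\}}\ \sum_{\mathbf t\text{ ordering }r}\frac{(A_r(m)-\|y-y_{\mathbf t}\|^2)_+}{\epsilon\,\kappa_r(m)}.$$

Choose $\epsilon_0(d)$ small enough that $A_{r_*}(m)\le10^{-3}$ for all $m$.

**Claim.** *Suppose some $F\in\mathbb R^S$ satisfies $\|F\|_\infty\le\gamma^2/100$ and $\langle F,\mathbf 1_r\rangle=A_r(m)$ for all $r\in\mathcal R$. Then $\rho_m\eta$ is the barycenter, and the bump at an ordering of $r$ has mass $m_r/o_r$.*

*Proof.* The bumps for $r\in\mathcal R$ have radius less than $0.18\gamma$. Their centers are at least $\gamma$ apart and within $0.2$ of the origin. The three bumps for $r_*$ have radius less than $0.04$ and centers $2\theta_k$. So the bumps are disjoint and contained in $\mathcal X$, and their masses follow from the definition of $A_r$.

Extend $F$ by $F(-1)=F(2)=A_{r_*}/3$, and put $G_\ell(t)=F(t)-\frac23(\ell-t)^2$. For consecutive elements $t<t'$ of $T$,

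$$G_\ell(t')-G_\ell(t)=\frac43(t'-t)(\ell-b),\qquad b=\frac{t+t'}2-\frac34\cdot\frac{F(t')-F(t)}{t'-t}.$$

The bounds on $F$ place $b$ inside the gap $(t,t')$, at distance at least $0.48(t'-t)$ from both ends. These switch points therefore increase from one gap to the next, and telescoping gives

$$\frac43\sum_{\text{gaps}}(t'-t)(\ell-b)_+=\max_{t\in T}G_\ell(t)-G_\ell(-1). \tag{8}$$

Let $b(\tau)$ be the switch point of the gap containing $\tau$, and put $f_0=3F(-1)-2$. Choose the potential of input $(k,\tau)$ so that

$$\begin{aligned}v_{k,\tau}(-2\theta_k,y)&=f_0-4\ell_k(y)-\|y\|^2,\\ v_{k,\tau}(4\theta_k,y)&=f_0+8\ell_k(y)-12b(\tau)-\|y\|^2.\end{aligned}$$

Let $s_{k,\tau}(y)$ select the larger value. It selects $4\theta_k$ when $\ell_k(y)>b(\tau)$, and the two values differ by $12|\ell_k(y)-b(\tau)|$.

Each gap $(t,t')$ contains $(t'-t)/\gamma$ values of $\tau$, and each input has weight $\gamma/9$. Using $\sum_k\ell_k=0$, then (8), then (7), we get

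$$\begin{aligned}\Phi(y)&=f_0-\|y\|^2+\sum_k\Big(\max_{t\in T}G_{\ell_k(y)}(t)-G_{\ell_k(y)}(-1)\Big)\\&=\max_{\mathbf t\in T^3}\Big\{\sum_kF(t_k)-\frac29\Big(\sum_kt_k\Big)^2-\|y-y_{\mathbf t}\|^2\Big\}.\end{aligned}$$

Triples with nonzero sum contribute negative values. For triples in $\gamma S$ this is because $\frac29\gamma^2>0.03\gamma^2$, and for the others because $\frac29(0.9)^2>10^{-3}$. Hence $\Phi=\epsilon\kappa_r\rho_m$ on a bump of type $r$, and $\Phi\le0$ outside the bumps.

On the bump at $y_{\mathbf t}$, the value $\ell_k(y)$ lies on the same side of every switch point as $t_k$. Its distance from them is at least $0.3\gamma$ for $r\in\mathcal R$, and at least $0.3$ for $r=r_*$. So $s_{k,\tau}(y)=4\theta_k$ exactly when $t_k>\tau$. This shows that $s_{k,\tau}$ pushes $\rho_m\eta$ to $\mu_{k,\tau}$. It also shows that the average of the $u_{k,\tau}$ equals $\epsilon\kappa_r\rho_m$, which proves condition (i) of Lemma 6.

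For condition (ii), note that $u_{k,\tau}\le4\epsilon\rho_m\le4A_r$ on the bump. This is at most $0.12\gamma^2<12\cdot0.3\gamma$ for $r\in\mathcal R$, and at most $0.004<12\cdot0.3$ for $r=r_*$. Outside the bumps $u_{k,\tau}=0$, and (ii) holds by the choice of $s_{k,\tau}$. ∎

### B.3 Two indistinguishable tuples

Set

$$L=\lceil\log_{16}N\rceil,\qquad a=\gamma^2/100,\qquad M=\omega a^{1+d/2}/\epsilon.$$

Since $q>L$ and $M=O_{d,\epsilon}(q^{-4})$, for large $N$ we have $6(4L+2)M\le1/8$ and $nM^2\le1$.

The continuous map $m\mapsto(o_rM/\kappa_r(m))_{r\in\mathcal R}$ sends the box $\prod_r[o_rM/4,\,o_rM]$ into itself. By Brouwer's theorem it has a fixed point $m$. At this point $A_r(m)=a$ for every $r\in\mathcal R$, so the Claim applies with $F\equiv a/3$.

Take $z$ from Lemma 7(b) and a small absolute constant $\zeta>0$. Put

$$\Delta=\zeta M2^{-L},\qquad m'=m+\Delta z.$$

The masses $m'_r$ are positive and sum to at most $1/4$. Also $|\sum_rz_r|\le\frac13\|\sum_rz_r\mathbf 1_r\|_1$. Accounting for the change in $m_{r_*}$, we obtain

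$$\|p'-p\|_1\le56\,\Delta2^{-L}. \tag{9}$$

For $r\in\mathcal R$, both $m'_r/m_r$ and $\kappa_r(m')/\kappa_r(m)$ equal $1+O(\zeta2^{-L})$. Hence $|A_r(m')-a|\le C\zeta a2^{-L}$. By Lemma 7(a), these changes are realized by a correction to $F$ of size at most $C\zeta a$, which is at most $a/3$ for small $\zeta$. The Claim therefore applies to $m'$ as well.

Choose $r$ with $|z_r|=1$ and one of its orderings $\mathbf t$. Let $Q$ be the ball of radius $0.18\gamma$ about $y_{\mathbf t}$. The $1$-Lipschitz function $(\gamma/2-\mathrm{dist}(y,Q))_+$ equals $\gamma/2$ on the bump at $y_{\mathbf t}$ and vanishes on all other bumps, for both $m$ and $m'$. Thus

$$W_1(\rho_m\eta,\rho_{m'}\eta)\ge\frac{\gamma\Delta}{12}\ge\frac{N^{-1/4}}{C_{d,\epsilon}(\log N)^{5(d+3)}}. \tag{10}$$

Every atom has mass at least $1/4$. By (9), the relative entropy between the laws of all $nN$ observations is therefore at most

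$$CnN(\Delta2^{-L})^2=C\zeta^2\,nM^2\,N16^{-L}\le\tfrac12$$

for small $\zeta$. By Pinsker's inequality, these laws are within total variation distance $1/2$. The triangle inequality now shows that the errors of any estimator on the two tuples sum to at least half the distance in (10). ∎

## C Proofs of Theorem 4 and Proposition 5

Write $\|g\|_\lambda^2=\sum_i\lambda_i\|g_i\|_{L^2(\eta)}^2$, with associated inner product $\langle\cdot,\cdot\rangle_\lambda$. We first bound an optimal potential independently of the weights.

**Lemma 8.** *Let $0\le c\le1$ and let $R$ be quadratic or entropic. Then $D$ has a maximizer $g^*\in V$ with $|g_i^*|\le2$. The densities $H_{g_i^*}$ minimize (1).*

*Proof.* Let $g\in V$ and $f_i=f_{g_i}$. Since $0\le c\le1$ and every $H_{g_i}(x,\cdot)$ integrates to one, each $f_i$ has oscillation at most one. Adding constants of weighted sum zero to the $g_i$ does not change $D$. We may therefore assume that all $f_i$ take values in a common interval $[t,t+1]$.

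For each $y$, let $g_i'(y)$ be $g_i(y)$ clipped to $[b-1,b+1]$, where $b=b(y)$ is the least number for which $\sum_i\lambda_ig_i'(y)=0$. Such a number exists by continuity and monotonicity in $b$, and it depends measurably on $y$. Necessarily $|b|\le1$, so $|g_i'|\le2$.

The convex function $\Psi_i(u)=\int R^*(f_i(x)+u-c(x,y))\,d\mu_i(x)$ satisfies

$$\Psi_i'(b-1)\le(R^*)'(t+b)\le\Psi_i'(b+1).$$

Hence $\Psi_i(g_i)-\Psi_i(g_i')\ge(R^*)'(t+b)(g_i-g_i')$. The weighted sum of the right sides is zero, so the second formula in (2) gives $D(g')\ge D(g)$.

The set $\{g\in V:|g_i|\le2\}$ is weakly compact in $L^2(\eta)^n$. On it the densities $H_{g_i}$ are uniformly bounded, so the concave function $D$ is continuous in norm and hence weakly upper semicontinuous. It attains its maximum there, at some $g^*$, which then maximizes $D$ on all of $V$.

By (2), $-H_g(x,\cdot)$ is a supergradient of $g\mapsto g^c(x)$. It depends continuously on $g$ in the supremum norm, so it is the derivative. Stationarity on $V$ says that $\int H_{g_i^*}(x,\cdot)\,d\mu_i(x)$ is the same for every $i$. These densities are thus feasible for (1), with value $D(g^*)$. By the first formula in (2), every feasible family has value at least $D(g^*)$. ∎

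**Proof of Theorem 4.** Let $H_i^{*t}=H_{g_i^*}(x_i^t,\cdot)$. Each has mean $\rho$ and is independent of $g^t$. Comparing the optimum of (1) with the choice $H_i\equiv1$ gives

$$\mathbb E\|H^{*t}\|_\lambda^2\le2/\epsilon+1\le3/\epsilon.$$

The density $H_g(x,\cdot)$ is the $L^2(\eta)$ projection of $(g-c(x,\cdot))/\epsilon$ onto the probability densities. Projections onto closed convex sets are firmly nonexpansive, so

$$\langle g^t-g^*,H^t-H^{*t}\rangle_\lambda\ge\epsilon\|H^t-H^{*t}\|_\lambda^2.$$

Since $g^t-g^*\in V$, we also have $\mathbb E\langle g^t-g^*,H^{*t}\rangle_\lambda=0$. The vector $(H_i^t-\bar H^t)_i$ is the orthogonal projection of $H^t$ onto the subspace of weighted sum zero.

Write $E_t=\mathbb E\|H^t-H^{*t}\|_\lambda^2$. Combining these facts gives

$$\mathbb E\|g^{t+1}-g^*\|_\lambda^2\le\mathbb E\|g^t-g^*\|_\lambda^2-2\alpha\epsilon E_t+2\alpha^2E_t+6\alpha^2/\epsilon.$$

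The assumption $N\ge4/\epsilon$ gives $2\alpha\le\epsilon$, and Lemma 8 gives $\|g^*\|_\lambda^2\le4$. Summing over $t$ yields

$$\frac1N\sum_tE_t\le\frac4{\alpha\epsilon N}+\frac{6\alpha}{\epsilon^2}=10\,\epsilon^{-3/2}N^{-1/2}.$$

By Jensen's inequality, this bounds the mean squared distance between $\hat\rho$ and $\frac1N\sum_t\sum_i\lambda_iH_i^{*t}$. The latter is an average of $N$ independent terms with mean $\rho$, so its mean squared error is at most $3/(\epsilon N)\le3\epsilon^{-3/2}N^{-1/2}$. The theorem follows from $\sqrt{10}+\sqrt3<5$. ∎

**Proof of Proposition 5.** Let

$$\mathcal G=\Big\{g\in V:\int g_i\,d\eta=0,\ |g_i|\le4\Big\}.$$

After centering, the maximizer $g^*$ of Lemma 8 lies in $\mathcal G$. On $\mathcal G$ we have $e^{-9/\epsilon}\le H_{g_i}\le e^{9/\epsilon}$.

The second derivative of $g\mapsto g^c(x)$ in a centered direction $v$ is

$$-\epsilon^{-1}\mathrm{Var}_{H_g(x,\cdot)\eta}(v)\le-e^{-9/\epsilon}\|v\|_{L^2(\eta)}^2.$$

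So $D$ is strongly concave on $\mathcal G$ with modulus $\kappa=e^{-9/\epsilon}$. Its stochastic gradients have norm at most $G=e^{9/\epsilon}$.

Run Algorithm 1 with steps $1/(\kappa t)$, projecting onto $\mathcal G$ after each step. For projected stochastic gradients with this modulus, gradient bound and step size, [RSS12, Lemma 1] gives

$$\mathbb E\|g^t-g^*\|_\lambda^2\le4G^2/(\kappa^2t).$$

Its proof uses only the Hilbert space structure.

The derivative of $H_g(x,\cdot)$ in direction $v$ is $\epsilon^{-1}H_g\,(v-\int vH_g\,d\eta)$. So $H_g$ is $e^{C/\epsilon}$-Lipschitz in $g$ for the $L^2(\eta)$ norm on this set, and $E_t\le e^{C/\epsilon}/t$. Return the average of $\bar H^t$ over $N/2<t\le N$. The same final decomposition as in the proof of Theorem 4 gives mean squared error at most $e^{C/\epsilon}/N$. ∎
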